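\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\one}{\mathbf 1}
\newcommand{\ua}{\underline\alpha}
\newcommand{\ub}{\underline\beta}

\title{Social Distancing Games with Observed Cases:\\ Weak Inequality Aversion Contains a Small Outbreak\\ Whenever Case Isolation Can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
We determine how inequality aversion affects the size of an epidemic when people observe infections and removals as they occur. We consider a stochastic SIR game with $N$ vulnerable and non-vulnerable players, $n_0$ of whom are initially infected. Each player pays a linear cost for distancing and attaches a weight $\lambda\in(0,1]$ to $N$ times the variance of the realized health costs. Suppose that the isolation of cases would make the epidemic uniformly subcritical. We prove that, on any network with bounded total contact rates, \emph{every} Nash equilibrium then has expected outbreak size $O(n_0/\lambda)$, independently of $N$. On dense networks that are supercritical without distancing, every equilibrium has expected size of exact order $\min\{N,n_0/\lambda\}$. If such a network stays supercritical under case isolation, the order is $N$. Under the subcriticality condition we also prove that generalized Nash equilibria exist for all variance bounds above a multiple of $n_0/N$. Finally, we give parameters for which the corresponding continuum game has a major-outbreak equilibrium that is not a limit of $N$-player equilibria.
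\end{abstract}

\section{Introduction}

An infected person gains nothing by staying at home. Stopping an outbreak without coercion thus requires that people care about what happens to others. It also seems to require that they coordinate. If a thousand other cases are circulating, an epidemic is coming whatever one person does, and her sacrifice appears pointless.

Kordonis, Lagos and Papavassilopoulos \cite{KLP} proposed to model concern for others as inequality aversion. They considered a continuum of vulnerable and non-vulnerable players who share a bound on the variance of their costs, and they defined equilibrium through deviations of groups of vanishing mass. Their players keep one action throughout the epidemic. They found numerically that the bound slows the epidemic, and they left dynamic responses for future work. Their definition already shows why such responses matter. A group of mass $\varepsilon$ changes the variance by $O(\varepsilon)$. If the other players see the resulting cases, they react by $O(\varepsilon)$ too. The reaction is therefore as large as the effect being measured, however large the population is.

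The closest earlier results concern altruism. Eksin, Shamma and Weitz \cite{ESW} studied a stochastic SIS network game with myopic players, and showed that the disease is eradicated when the empathy of the sick exceeds a critical level. Lynch et al.\ \cite{Lynch} observed that a forward-looking case may be responsible for a long chain of infections. In their deterministic continuum model, very weak altruism supports a suppression equilibrium, alongside a herd-immunity equilibrium. Brown et al.\ \cite{Brown} showed that altruistic equilibria of a static pandemic game can be arbitrarily inefficient. These works leave open whether weak social preferences \emph{must} prevent an epidemic.

In this work we answer this question for a finite population that observes infections and removals in real time. Let $n_0$ be the number of initial cases and $\lambda\in(0,1]$ the weight on inequality. Consider a dense contact network with basic reproduction number $R>1$, in which a player can reduce her contacts to a fraction $u_m$. We prove that every Nash equilibrium satisfies
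\begin{equation}\label{law}
\E[\text{number of infections}]\asymp
\begin{cases}
\min\{N,\;n_0/\lambda\}, & u_mR<1,\\
N, & u_mR>1.
\end{cases}
\end{equation}
The implied constants do not depend on $N$, $n_0$, $\lambda$ or the equilibrium. Strategies may be asymmetric and may depend on the whole history. The upper bound $O(n_0/\lambda)$ holds on arbitrary networks with bounded total contact rates, provided that case isolation is uniformly subcritical. So in this setting coordination does not fail: a weight $\lambda\gg n_0/N$ makes a major outbreak unlikely in all equilibria.

The reason for the upper bound is an induction on the number of cases. The last infected player is pivotal for the whole epidemic, so the outlook with one case cannot be very bad. A second case then cannot make it much worse, for otherwise those who might cause it would isolate. In this way each case adds at most $O(1/\lambda)$. The mechanism is related to the removal of coordination failures by asynchronous moves \cite{LM}, and a factor $1/\lambda$ also appears in altruistic routing \cite{CK}. The lower bound builds on the idea of Abreu, Milgrom and Pearce \cite{AMP} that incentives based on bad news destroy value. Here we must also rule out that isolation is sustained by private rewards and punishments, which we do by bounding their quadratic variation.

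Section \ref{s.model} sets up the game. Section \ref{s.nash} characterizes its equilibria and establishes \eqref{law}. Section \ref{s.var} treats a hard bound on the variance, and variances that include the cost of distancing. Section \ref{s.cont} compares the results with the continuum game. The longer proofs are in the Appendix.

\section{Mathematical Model}\label{s.model}

Each of $N$ players is susceptible, infected or removed. Denote by $S(t)$ and $I(t)$ the sets of susceptible and infected players, and by $D(t)$ the set of players infected up to time $t$. Let $n(t)=|I(t)|$. Initially $n_0\ge1$ players are infected and the others are susceptible.

Player $i$ chooses an activity $u_i(t)\in[u_m,1]$, where $0<u_m<1$. Removed players have no decision to make, and we set $u_i=1$ for them. An infected player $i$ is removed at rate $\alpha_i$. A susceptible player $j$ is infected at rate
\begin{equation}\label{rates}
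\Lambda_j=u_jh_j,\qquad h_j=\sum_{i\in I}\beta_{ij}u_i .
\end{equation}
The numbers $\beta_{ij}\ge0$ describe the contact network. We fix $\ua>0$ and $\bar\beta$ such that $\alpha_i\ge\ua$ and $\sum_j\beta_{ij}\le\bar\beta$ for all $i$. The game ends at the first time $\tau$ at which $I$ is empty, and we write $D=D(\tau)$. There are at most $2N$ events, and $\E\tau\le N/\ua$.

\begin{assumption}\label{a.info}
Infections and removals are publicly observed when they occur. Actions are not observed. A strategy is any process with values in $[u_m,1]$ that is predictable for the resulting filtration $(\mathcal F_t)$.
\end{assumption}

An infection costs $g_i=G_1$ to a non-vulnerable player and $g_i=G_2$ to a vulnerable one, where $0<G_1<G_2$. Each type makes up at least a fraction $\nu>0$ of the population. The realized private cost of player $i$ is
\[
X_i=g_i\one\{i\in D\}+b\int_0^\tau(1-u_i)\,dt,\qquad b>0,
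\]
and she minimizes
\begin{equation}\label{cost}
J_i=\E\big[X_i+\lambda\Phi(D)\big],\qquad\lambda\ge0 .
\end{equation}
Our main example of $\Phi$ is $N$ times the variance of the realized health costs $x_k=g_k\one\{k\in D\}$:
\begin{equation}\label{variance}
\Phi(D)=\sum_k(x_k-\bar x)^2=\frac1N\sum_{k<l}(x_k-x_l)^2 .
\end{equation}
This function need not increase with $D$. We use only the following property.

\begin{assumption}\label{a.index}
There are $\varphi_1,\varphi_2>0$ such that $\varphi_1|D|\le\Phi(D)\le\varphi_2|D|$ for all $D$.
\end{assumption}

For \eqref{variance} we can take $\varphi_2=G_2^2$ and $\varphi_1=\nu\gamma^2/2$, where $\gamma=\min\{G_1,G_2-G_1\}$. Indeed, if $k\in D$ and $l$ is of the other type, then $|x_k-x_l|\ge\gamma$, and there are at least $\nu N|D|/2$ such unordered pairs. The Gini-type index $N^{-1}\sum_{k<l}|x_k-x_l|$ and the altruistic index $\sum_kx_k$ also qualify. Assumptions \ref{a.info} and \ref{a.index} are in force throughout, except that Subsection \ref{s.total} changes the index.

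\begin{remark}
One player has mass $1/N$. With the factor $N$ in \eqref{variance}, the weight $\lambda$ therefore multiplies the change of the variance per unit of deviating mass, which is the quantity used in \cite{KLP}. Our model differs from theirs in other respects. The players know their own state, the cost of distancing does not depend on the actions of others, and the index concerns realized health costs. We return to their index, the variance of the expected total costs, in Subsection \ref{s.total}.
\end{remark}

\section{Nash Equilibrium}\label{s.nash}

\subsection{Characterization and Existence}

Fix a profile $u$, and let $\PP$ be the law of the history. For an event $e$, which is the infection or the removal of a given player, let $\mathcal N_e$ be its counting process and $\Lambda_e$ its rate. We index the infection of $j$ simply by $j$. By the representation theorem for point processes \cite{Bremaud,Jacod}, every integrable function $\xi$ of the history satisfies
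\begin{equation}\label{repr}
\E[\xi\mid\mathcal F_t]=\E\xi+\sum_e\int_0^t\Delta_e\xi\,(d\mathcal N_e-\Lambda_e\,ds)
\end{equation}
with predictable processes $\Delta_e\xi$. Thus $\Delta_e\xi$ is the change in the forecast of $\xi$ if $e$ happens now, including all later reactions to it. For $\xi=\Phi$ and $\xi=X_i$ these processes can be taken bounded, because the expected remaining costs are bounded.

We call $\Q$ a \emph{comparison law} if it has the same removal rates as $\PP$ and predictable infection rates $0\le\Lambda^\Q_j\le\sum_{i\in I}\beta_{ij}$ for $j\in S$. Then $\Lambda_j^\Q\le\Lambda_j/u_m^2$ and $\E_\Q\tau<\infty$, so $\Q$ is absolutely continuous with respect to $\PP$ \cite{Bremaud,Jacod}. In particular, the laws of any two profiles are equivalent. Identity \eqref{repr} holds $\Q$-almost surely, and its $\Q$-expectation at time $\tau$ gives
\begin{equation}\label{diff}
\E\xi-\E_\Q\xi=\E_\Q\int_0^\tau\sum_{j\in S}(\Lambda_j-\Lambda^\Q_j)\,\Delta_j\xi\,dt .
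\end{equation}
Here $\xi$ is the same function of the history under both laws. This is a continuous-time form of the performance difference identity \cite{KL}. From now on, statements about processes hold $dt\otimes\PP$-almost everywhere, and hence almost everywhere under each comparison law.

Let $B=b/\ua$. For $i\in I$, the expected remaining distancing cost
\[
Y_i(t)=\E\Big[b\int_t^\tau(1-u_i)\,ds\,\Big|\,\mathcal F_t\Big]
\]
lies in $[0,B]$, and $\Delta_eX_i$ is its jump at $e$. The remaining cost of a susceptible player is nonnegative, and it is at most $G_2+B$ in expectation if she is infected now. Therefore
\begin{equation}\label{private}
|\Delta_eX_i|\le B\quad(i\in I),\qquad \Delta_jX_j\le G_2+B\quad(j\in S).
\end{equation}
Define the marginal harm that player $i$ perceives from her activity by
\begin{equation}\label{pi}
\pi_i=\begin{cases}
\sum_{j\in S}\beta_{ij}u_j\,(\Delta_jX_i+\lambda\Delta_j\Phi), & i\in I,\\[2pt]
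h_i\,(\Delta_iX_i+\lambda\Delta_i\Phi), & i\in S,
\end{cases}
\end{equation}
and let $\pi_i=0$ if $i$ is removed.

\begin{proposition}\label{p.char}
A profile is a Nash equilibrium if and only if, for every $i$,
\begin{equation}\label{foc}
u_i>u_m\ \Longrightarrow\ \pi_i\le b,\qquad\qquad u_i<1\ \Longrightarrow\ \pi_i\ge b .
\end{equation}
For every $\lambda\ge0$ there is a Nash equilibrium that is Markov, that is, in which the actions depend only on the current states of the players.
\end{proposition}

\begin{proof}
Let player $i$ deviate to $u_i+\delta$, and let $\E'$ be the new expectation. Along each history her distancing cost changes by $-b\int\delta\,dt$. The rates \eqref{rates} are affine in $u_i$. Hence, by \eqref{diff} with $\xi=X_i+\lambda\Phi$, her cost changes by
\begin{equation}\label{dev}
\E'\int_0^\tau\delta\,(\pi_i-b)\,dt .
\end{equation}
This is nonnegative under \eqref{foc}. Conversely, take $\delta=(u_m-u_i)\one\{\pi_i>b\}+(1-u_i)\one\{\pi_i<b\}$. The integrand is negative wherever $\delta\ne0$. At an equilibrium we thus have $\delta=0$ almost everywhere, which is \eqref{foc}.

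The Markov profiles form a finite-dimensional cube. For such a profile, $\pi_i$ is a function of the current state. It is continuous in $(u,\lambda)$, since no state is visited twice and the total event rate is at least $\ua$ before $\tau$. Assign to each player and state the set of minimizers of $a\mapsto a(\pi_i-b)$ on $[u_m,1]$. By Kakutani's theorem this correspondence has a fixed point, and a fixed point satisfies \eqref{foc}.
\end{proof}

\subsection{Containment in Every Equilibrium}

We say that \emph{isolation is subcritical} if there are $\rho<1$ and weights $v_i\in[1,\bar v]$ such that
\begin{equation}\label{sub}
u_m\sum_j\beta_{ij}v_j\le\rho\,\alpha_iv_i\qquad\text{for all }i.
\end{equation}
Such $\rho$ and $v$ exist exactly when the matrix $(u_m\beta_{ij}/\alpha_i)$ has spectral radius below one. If every isolating case causes at most $\rho$ infections on average in a fully active susceptible population, we can take $v_i=1$. Put
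\[
Z=\frac{\bar v\,n_0}{1-\rho},\qquad K=B\Big(1+\frac{\bar\beta}{\ua}\Big).
\]

\begin{theorem}\label{t.upper}
Assume \eqref{sub} and $\lambda>0$. Then every Nash equilibrium satisfies
\[
\varphi_1\,\E|D|\ \le\ \E\Phi\ \le\ \Big(\varphi_2+\frac K\lambda\Big)Z .
\]
\end{theorem}

\begin{proof}
Let $\Q$ be the comparison law in which all infected players isolate and the susceptible players keep their strategies, so that $\Lambda_j^\Q=u_ju_m\sum_{i\in I}\beta_{ij}$. Let $p_i=\Q(i\in D)$. Player $i$ spends an expected time $p_i/\alpha_i$ infected, and so
\[
p_j\le\one\{j\in D(0)\}+u_m\sum_i\frac{p_i\beta_{ij}}{\alpha_i}.
\]
Multiplying by $v_j$, summing and using \eqref{sub} gives $\sum_jp_jv_j\le\bar vn_0+\rho\sum_ip_iv_i$. Hence
\begin{equation}\label{branch}
\E_\Q|D|\le Z,\qquad \E_\Q\int_0^\tau n\,dt\le Z/\ua .
\end{equation}
By \eqref{diff},
\[
\E\Phi-\E_\Q\Phi=\E_\Q\int_0^\tau\sum_{i\in I}(u_i-u_m)\sum_{j\in S}\beta_{ij}u_j\Delta_j\Phi\,dt .
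\]
Only players with $u_i>u_m$ contribute. For each of them, \eqref{foc} and \eqref{private} show that the inner sum is at most $(b+\bar\beta B)/\lambda$. By \eqref{branch}, the right-hand side is at most $KZ/\lambda$, and $\E_\Q\Phi\le\varphi_2Z$.
\end{proof}

\begin{remark}
The theorem allows selfish players. Let player $i$ have her own weight $\lambda_i\ge0$, fix $\lambda>0$, and replace $u_m$ by $1$ in \eqref{sub} for all $i$ with $\lambda_i<\lambda$. The same proof applies if $\Q$ leaves the activity of those players unchanged.
\end{remark}

\subsection{The Order of the Outbreak}

We now show that, on dense networks, no equilibrium improves on Theorem \ref{t.upper} by more than a constant factor.

\begin{assumption}\label{a.dense}
There are constants $\ub>0$ and $\bar\alpha$ such that $\ub/N\le\beta_{ij}\le\bar\beta/N$ and $\ua\le\alpha_i\le\bar\alpha$ for all $i,j$.
\end{assumption}

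This allows homogeneous mixing, age structure and homophily. The diagonal entries $\beta_{ii}$ play no role in the dynamics. Let $R$ be the spectral radius of $(\beta_{ij}/\alpha_i)$, and let $v$ be the Perron vector with smallest entry $1$. Then
\begin{equation}\label{perron}
\sum_j\beta_{ij}v_j=R\alpha_iv_i,\qquad 1\le v_i\le\bar v:=\frac{\bar\beta\bar\alpha}{\ub\,\ua}.
\end{equation}
Below, constants may depend on $u_m,b,G_2,\varphi_1,\varphi_2,\ua,\bar\alpha,\ub,\bar\beta$ and $R$. They do not depend on $N$, $n_0$, $\lambda$ or the equilibrium.

\begin{theorem}\label{t.lower}
Let Assumption \ref{a.dense} hold. There is a constant $c>0$ such that, for every $\lambda\ge0$ and every Nash equilibrium, with the convention $1/0=\infty$:
\begin{itemize}
\item[(i)] if $R>1$, then $\E|D|\ge c\min\{N,n_0/\lambda\}$;
\item[(ii)] if $u_mR>1$, then $\E|D|\ge c\min\{N,N/\lambda\}$.
\end{itemize}
\end{theorem}

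\begin{proof}
The proof is given in Appendix \ref{app.lower}.
\end{proof}

\begin{corollary}\label{c.law}
Under Assumption \ref{a.dense}, if $R>1$ and $0<\lambda\le1$, every Nash equilibrium satisfies \eqref{law}. In particular, let $u_mR<1<R$, and consider a sequence of games with the same constants and any choice of equilibria. Then $\E|D|/N\to0$ if and only if $\lambda N/n_0\to\infty$.
\end{corollary}

\begin{proof}
If $u_mR<1$, then \eqref{perron} gives \eqref{sub} with $\rho=u_mR$. Combine Theorems \ref{t.upper} and \ref{t.lower} with $|D|\le N$.
\end{proof}

\begin{remark}
In the contained regime the average number of secondary cases per case, $1-n_0/\E|D|$, equals $1-\Theta(\lambda)$. Weakly inequality-averse players thus hold the epidemic just below criticality. Part (ii) includes the range $u_m^2R<1<u_mR$, in which a general lockdown would stop the outbreak but case isolation would not. There the expected outbreak size is of order $N$ in every equilibrium with $\lambda\le1$.
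\end{remark}

\section{The Variance Constrained Game}\label{s.var}

\subsection{Generalized Nash Equilibria}

Following \cite{KLP}, we now let the players minimize their private costs under a shared constraint $V(u)\le C$. Here $V(u)=\E\Phi/N$, which for \eqref{variance} is the expected variance of the health costs. The feasible set need not be convex, so the standard existence theory for jointly convex games \cite{Rosen} does not apply.

\begin{definition}
A profile $u$ with $V(u)\le C$ is a \emph{Generalized Nash Equilibrium} (GNE) if no player $i$ can lower $\E X_i$ by a deviation that keeps $V\le C$. A number $\lambda\ge0$ is a \emph{common multiplier} of a feasible profile $u$ if $u$ is a Nash equilibrium for \eqref{cost} and $\lambda(V(u)-C)=0$.
\end{definition}

\begin{theorem}\label{t.gne}
Assume \eqref{sub} and $NC>\varphi_2Z$. Then there is a Markov GNE with a common multiplier. Every common multiplier satisfies
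\[
\lambda\le\lambda_C:=\frac{KZ}{NC-\varphi_2Z}.
\]
If also Assumption \ref{a.dense} holds, $R>1$ and $C<c\varphi_1$, then every common multiplier satisfies $\lambda\ge c\varphi_1n_0/(NC)$.
\end{theorem}

\begin{proof}
Extend the correspondence in the proof of Proposition \ref{p.char} by one coordinate $\lambda$, which is assigned the maximizers of $\lambda(V(u)-C)$ on $[0,\lambda_C]$. Kakutani's theorem gives a fixed point $(u,\lambda)$, and $u$ is a Nash equilibrium for this weight. If $V(u)>C$, then $\lambda=\lambda_C$, and Theorem \ref{t.upper} gives $V(u)\le C$, a contradiction. If $V(u)<C$, then $\lambda=0$. So $\lambda$ is a common multiplier. For a deviation of player $i$ that leads to a value $V'\le C$,
\[
\E'X_i\ge\E X_i+\lambda N(V(u)-V')\ge\E X_i+\lambda N(V(u)-C)=\E X_i .
\]
Thus $u$ is a GNE.

Now let $\lambda$ be any common multiplier. If $\lambda>0$, then $NC=\E\Phi\le(\varphi_2+K/\lambda)Z$, which gives $\lambda\le\lambda_C$. The last claim follows from $NC\ge\E\Phi\ge c\varphi_1\min\{N,n_0/\lambda\}$.
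\end{proof}

Under all these assumptions, the price of equity is of order $n_0/(NC)$ whenever $2\varphi_2Z/N\le C<c\varphi_1$. For a fixed bound and a fixed number of initial cases, it vanishes as the population grows.

\subsection{The Variance of the Total Costs}\label{s.total}

If distancing costs enter the variance, a player can reduce inequality simply by making herself worse off. The next theorem shows that the upper bound survives this possibility. As in \cite{KLP} we use a finite horizon $T$, and so we replace $\tau$ by $\min\{\tau,T\}$. Then $0\le X_k\le L:=G_2+bT$. With $\bar X=N^{-1}\sum_kX_k$, we replace $\Phi$ in \eqref{cost} by one of
\[
\Phi^{\rm real}=\sum_k(X_k-\bar X)^2,\qquad \Phi^{\rm exp}=\sum_k(\E X_k-\E\bar X)^2 .
\]
The second is $N$ times the index of \cite{KLP}.

\begin{theorem}\label{t.total}
Assume \eqref{sub} and $0<\lambda\le u_m/(4L)$. For either index, every Nash equilibrium satisfies
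\[
\E\Phi\le\frac{K'Z}{\lambda},\qquad K'=G_2+\frac{2b+\bar\beta(B+L)}{\ua}.
\]
For $\Phi^{\rm real}$, if $bT<\gamma$, then also $\E|D|\le 2K'Z/\big(\nu(\gamma-bT)^2\lambda\big)$.
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app.total}.
\end{proof}

The horizon enters these bounds only through $bT$, which bounds the cost of distancing for its whole length. For these two indices we do not prove that an equilibrium exists, and for $\Phi^{\rm exp}$ we bound only the inequality and not the number of cases.

\section{Comparison with the Continuum Game}\label{s.cont}

Consider homogeneous mixing, with $\beta_{ij}=\beta/N$, $\alpha_i=\alpha$ and $R=\beta/\alpha>1$, and take the index \eqref{variance}. In the continuum version the two types have masses $\nu_1+\nu_2=1$, and each player is initially infected with probability $I_0\in(0,1)$. A strategy depends on time and on the player's own history. If $P_k$ is the fraction of type $k$ that is ever infected, the variance of the health costs is
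\[
V=\sum_k\nu_kG_k^2P_k-\Big(\sum_k\nu_kG_kP_k\Big)^2 .
\]
Let a mass $\varepsilon$ of one type deviate while the others keep their strategies, and let $V_\varepsilon$ be the new variance. Add $\lambda(V_\varepsilon-V)/\varepsilon$ to the change in the mean private cost of the deviators. We call a profile a \emph{continuum equilibrium} if this sum has a nonnegative lower limit as $\varepsilon\to0$, for every deviation. This is the Lagrangian form of the notion in \cite{KLP}, with time-dependent actions.

\begin{proposition}\label{p.cont}
Assume $b>\beta G_2$. There are $\lambda_0,P_0>0$, independent of $I_0$, such that for every $0\le\lambda<\lambda_0$ the profile $u\equiv1$ is a continuum equilibrium and infects a fraction greater than $P_0$.
\end{proposition}

\begin{proof}
The proof is given in Appendix \ref{app.cont}.
\end{proof}

Suppose in addition that $u_mR<1$, and fix $0<\lambda<\lambda_0$. If $n_0/N\to I_0$, Theorem \ref{t.upper} shows that every sequence of $N$-player equilibria satisfies
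\[
\limsup_{N\to\infty}\frac{\E|D|}N\le\frac{(\varphi_2+K/\lambda)\,I_0}{\varphi_1(1-u_mR)} .
\]
For small $I_0$ this is less than $P_0$. The equilibrium of Proposition \ref{p.cont} is then not a limit of equilibria of the games with observed cases.

\section{Conclusion}

When cases are observed in real time and their isolation is uniformly subcritical, a weight $\lambda\le1$ on health inequality limits the expected outbreak to $O(n_0/\lambda)$ in every Nash equilibrium. On dense supercritical networks this order is exact until it reaches $N$, and the order is $N$ if isolation is supercritical. A continuum analysis can miss this conclusion.

The proofs require that all players use the same index, and that they respond optimally even after unlikely histories. They do not cover profiles that are only approximately optimal ex ante. They also rely on Assumption \ref{a.info}, and we make no claim about reporting delays or undetected infections. Finding how much delay the upper bound tolerates would give a measure of the value of timely surveillance.

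\appendix

\section{Proof of Theorem \ref{t.lower}}\label{app.lower}

We construct a comparison law that suppresses harmful infections whenever social incentives are strong. If this happens often, then $\E\Phi$ is large by \eqref{diff}. If it happens rarely, we show that the epidemic grows to order $N$ under the comparison law, and $\E\Phi$ is again large.

We treat the two parts together, with the following choices:
\[
\begin{array}{llll}
\text{(i)} & \ell=n_0, & \theta(t)=\kappa\,n(t), & \delta=(R-1)\ua/2,\\
\text{(ii)} & \ell=N, & \theta(t)=\kappa N, & \delta=(u_mR-1)\ua/2 .
\end{array}
\]
Let $\omega=\bar\beta/(u_m\ub)$, and fix constants $\varepsilon,\kappa>0$ such that
\begin{equation}\label{choices}
\varepsilon\bar\beta(G_2+B)\le\frac b2,\qquad 2\varepsilon\bar\beta\bar v\le\delta,\qquad \kappa\le\frac{\varepsilon u_mb}{2},\qquad \kappa\omega\le\frac b2 .
\end{equation}
Under any comparison law the total event rate is at most $rn$, where $r=\bar\alpha+\bar\beta$. The \emph{drift} of a process is its derivative between events plus the sum of its possible jumps weighted by their rates.

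\medskip\noindent\textbf{Step 1: the comparison law.}
Define
\[
\Gamma=\lambda\sum_{j\in S}\Lambda_j(\Delta_j\Phi)^+ ,
\]
and let $A$ be the predictable set of times up to $\tau$ at which $\Gamma\ge\theta$. Let $\Lambda_j^\Q=0$ if $t\in A$ and $\Delta_j\Phi>0$, and let $\Lambda_j^\Q=\Lambda_j$ otherwise. By \eqref{diff} and $\Phi\ge0$,
\begin{equation}\label{two}
\E\Phi\ge\E_\Q\Phi,\qquad \lambda\,\E\Phi\ge\E_\Q\int_A\theta\,dt .
\end{equation}
If $\lambda=0$, then $A$ is empty. Outside $A$ the two laws have the same rates. In Steps 2 and 3 we consider only times at which $|D(t)|<\varepsilon N$.

\medskip\noindent\textbf{Step 2: outside $A$, few susceptible players distance.}
We have $h_j\le\bar\beta\varepsilon$. If $j\in S$ and $u_j<1$, then \eqref{foc}, \eqref{private} and \eqref{choices} give $\lambda h_j\Delta_j\Phi\ge b/2$. Such a player contributes at least $u_mb/2$ to $\Gamma$. Outside $A$ we have $\Gamma<\kappa N$, so there are at most $\varepsilon N$ of them. Thus all but $2\varepsilon N$ players are susceptible and fully active, and \eqref{perron} gives
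\[
\sum_{j\in S}\beta_{ij}u_jv_j\ge R\alpha_iv_i-2\varepsilon\bar\beta\bar v\ge R\alpha_iv_i-\delta .
\]
Let $H=\sum_{i\in I}v_i$. Outside $A$ its drift is
\[
\sum_{i\in I}\Big(u_i\sum_{j\in S}\beta_{ij}u_jv_j-\alpha_iv_i\Big)\ge\sum_{i\in I}\big((u_iR-1)\alpha_iv_i-\delta\big).
\]
In part (ii) this is at least $\delta n$. In part (i) it is at least
\begin{equation}\label{Hdrift}
\delta n-C_1n_{\rm iso},\qquad n_{\rm iso}=|\{i\in I:u_i<1\}|,\qquad C_1=R\bar\alpha\bar v .
\end{equation}
On $A$, the $\Q$-drift of $H$ is at least $-\bar\alpha\bar vn$ in both parts.

\medskip\noindent\textbf{Step 3: private incentives cannot sustain isolation.}
This step concerns part (i). Since $\Lambda_j\ge u_ju_m\ub\,n/N$, we have $\beta_{ij}u_j\le\omega\Lambda_j/n$. Outside $A$, every $i\in I$ therefore satisfies
\[
\lambda\sum_{j\in S}\beta_{ij}u_j\Delta_j\Phi\le\frac{\omega\Gamma}{n}\le\frac b2 .
\]
If $u_i<1$, then \eqref{foc} gives $\sum_{j\in S}\beta_{ij}u_j\Delta_jX_i\ge b/2$. By the Cauchy--Schwarz inequality,
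\[
\frac{b^2}4\le\bar\beta\sum_{j\in S}\beta_{ij}u_j(\Delta_jX_i)^2\le\frac{\bar\beta\omega}n\sum_{j\in S}\Lambda_j(\Delta_jX_i)^2 .
\]
So outside $A$ each infected player with $u_i<1$ satisfies
\begin{equation}\label{qv}
\sum_e\Lambda_e(\Delta_eX_i)^2\ge c_1n,\qquad c_1=\frac{b^2}{4\bar\beta\omega}.
\end{equation}

Her continuation cost $Y_i$ thus fluctuates at a rate of order $n$, although it is confined to $[0,B]$. To exploit this, set
\[
\Sigma=\sum_{i\in I}Y_i^2,\qquad U=\Sigma/n\in[0,B^2],
\]
and suppose that $n\ge2$. By \eqref{repr}, while $i$ is infected $Y_i$ has jumps $\Delta_eX_i$, and between events
\begin{equation}\label{Ydot}
\dot Y_i=-b(1-u_i)-\sum_e\Lambda_e\Delta_eX_i .
\end{equation}
The $\PP$-drift of $Y_i^2$ is therefore $-2b(1-u_i)Y_i+\sum_e\Lambda_e(\Delta_eX_i)^2$. When $i$ is removed, $Y_i$ jumps to zero, so this formula accounts for her leaving the sum $\Sigma$. A newly infected player adds a nonnegative term. By \eqref{qv}, the drift of $\Sigma$ outside $A$ is at least $c_1n\,n_{\rm iso}-2bBn$.

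If an event changes $(n,\Sigma,U)$ to $(n',\Sigma',U')$, then
\[
U'-U=\frac{\Sigma'-\Sigma}n+U'\Big(1-\frac{n'}n\Big)\ge\frac{\Sigma'-\Sigma}n-\frac{B^2}n .
\]
Hence the drift of $U$ outside $A$ is at least
\begin{equation}\label{Udrift}
c_1n_{\rm iso}-2bB-rB^2 .
\end{equation}
On $A$, \eqref{Ydot} and \eqref{private} show that the $\Q$-drift of $U$ is at least $-2B(b+rBn)-rB^2n$.

\medskip\noindent\textbf{Step 4: growth under $\Q$.}
Let $M=H+(C_1/c_1)U$ in part (i), and $M=H$ in part (ii). In part (i), the terms with $n_{\rm iso}$ in \eqref{Hdrift} and \eqref{Udrift} cancel. So there are constants $a$, $C_2$ and an integer $n_*\ge2$ with the following properties. We have $n\le M\le\bar vn+a$. As long as $n\ge n_*$ and $|D(t)|<\varepsilon N$, the jumps of $M$ are at most $a$ in absolute value, and the $\Q$-drift of $M$ is at least $\delta n/2$ outside $A$ and at least $-C_2n$ on $A$.

Let $\sigma$ be the first time at which $n<n_*$ or $|D(t)|\ge\varepsilon N$. Let $f=e^{-\eta M}$, where
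\[
0<\eta\le\eta_0:=\min\Big\{\frac1a,\frac{\delta}{2a^2r}\Big\}.
\]
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$, the $\Q$-drift of $f$ before $\sigma$ is at most
\[
f\cdot\big(-\eta\cdot\text{drift}(M)+\eta^2a^2rn\big).
\]
This is nonpositive outside $A$. On $A$ it is at most $C_3\eta nf$, where $C_3=C_2+\delta/2$. The process $f$ and its drift are bounded, and $\E_\Q\sigma<\infty$. Hence
\begin{equation}\label{dynkin}
\E_\Q f(\sigma)\le e^{-\eta n_0}+C_3\,\E_\Q\int_{A\cap[0,\sigma]}\eta nf\,dt .
\end{equation}

Choose an integer constant $n_1\ge n_*$ with $2/n_1\le\eta_0$ and $\exp(2(\bar vn_*+a)/n_1)\le2$. Assume first that $n_0\ge n_1$, and take $\eta=2/n_0$. In part (i) we have $\eta nf\le2n/n_0$. In part (ii) we have $\eta nf\le\eta ne^{-\eta n}\le1$. In both parts, then, $\eta nf\le2\theta/(\kappa\ell)$. On the event $n(\sigma)<n_*$ we have $f(\sigma)\ge1/2$. By \eqref{dynkin} and \eqref{two},
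\[
\Q\big(n(\sigma)<n_*\big)\le2e^{-2}+\frac{4C_3\lambda}{\kappa\ell}\,\E\Phi .
\]
Since $2e^{-2}<1/2$, this gives
\begin{equation}\label{escape}
\Q\big(|D|\ge\varepsilon N\big)\ge\frac p2-\frac{4C_3\lambda}{\kappa\ell}\,\E\Phi
\end{equation}
with $p=1$. On the other hand, $\E\Phi\ge\E_\Q\Phi\ge\varphi_1\varepsilon N\,\Q(|D|\ge\varepsilon N)$. Therefore
\begin{equation}\label{final}
\Big(\frac1{\varphi_1\varepsilon N}+\frac{4C_3\lambda}{\kappa\ell}\Big)\E\Phi\ge\frac p2 .
\end{equation}
As $\E\Phi\le\varphi_2\E|D|$, both claims follow for $n_0\ge n_1$.

\medskip\noindent\textbf{Step 5: few initial cases.}
Let $n_0<n_1$. If $N\le2n_1$, then $|D|\ge1\ge N/(2n_1)$ and we are done. Otherwise, let $F$ be the event that the first $n_1-n_0$ events are all infections, and on $F$ let $\tau_1$ be the time of the last of them. While $|D(t)|<n_1$, the total infection rate is at least $qn$, where $q=u_m^2\ub/2$, and the total removal rate is at most $\bar\alpha n$. Thus
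\[
\PP(F)\ge p:=\Big(\frac q{q+\bar\alpha}\Big)^{n_1}.
\]
Restrict $A$ to the event $F$ and to times after $\tau_1$. Then \eqref{two} still holds, and $\Q(F)=\PP(F)$. Apply Step 4 on $F$ from time $\tau_1$, with $n_1$ in place of $n_0$. The first term on the right of \eqref{dynkin} becomes $e^{-2}\Q(F)$. We obtain \eqref{escape} and \eqref{final} with this $p$, where now $\ell=n_1\ge n_0$ in part (i) and $\ell=N$ in part (ii). \hfill$\square$

\section{Proof of Theorem \ref{t.total}}\label{app.total}

Fix an equilibrium. For the first index let $\Psi=\Phi^{\rm real}$. For the second let
\[
\Psi=2\sum_k(\E X_k-\E\bar X)X_k,
\]
with the coefficients frozen at their equilibrium values, so that $\E\Psi=2\Phi^{\rm exp}$. In both cases $\E\Phi\le\E\Psi$ and $\Psi\le2L\sum_kX_k$, and $\Psi$ is $2L$-Lipschitz in each $X_k$. The equilibrium strategies make $\Psi$ a bounded function of the history. Define $\pi_i$ by \eqref{pi} with $\Psi$ in place of $\Phi$.

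Let player $i$ deviate to $u_i+\varepsilon\delta$, where $0<\varepsilon\le1$ and
\[
\delta=(u_m-u_i)\one\{\pi_i>3b/2\}+(1-u_i)\one\{\pi_i<b/2\}.
\]
Since $2\lambda L\le1/2$, this changes $\lambda\Psi$ along each history by at most $(\varepsilon b/2)\int|\delta|\,dt$. The horizon is finite, so the law of the history changes by $O(\varepsilon)$ in total variation, and each $\E X_k$ changes by $O(\varepsilon)$. The change of $\Phi^{\rm exp}$ thus equals the change of $\E\Psi$ up to $O(\varepsilon^2)$. As in \eqref{dev}, the cost of player $i$ changes by at most
\[
\varepsilon\,\E\int_0^\tau\Big(\delta(\pi_i-b)+\frac b2|\delta|\Big)dt+O(\varepsilon^2).
\]
The integrand is negative wherever $\delta\ne0$. Letting $\varepsilon\to0$ gives $\delta=0$ almost everywhere, that is,
\begin{equation}\label{foc2}
u_i>u_m\ \Longrightarrow\ \pi_i\le3b/2,\qquad\qquad u_i<1\ \Longrightarrow\ \pi_i\ge b/2 .
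\end{equation}

Let $\Q$ be the comparison law in which the infected players isolate and the susceptible players are fully active. Then $\Lambda_j^\Q=u_m\sum_{i\in I}\beta_{ij}=r_jh_j$ for some $r_j\in[u_m,1]$, and the proof of \eqref{branch} still applies. We have
\[
\Lambda_j-\Lambda_j^\Q=u_j\sum_{i\in I}\beta_{ij}(u_i-u_m)-(1-u_j)r_jh_j .
\]
We bound the contribution of the first term to \eqref{diff} as in Theorem \ref{t.upper}, using \eqref{foc2}. For the second term, $u_j<1$ implies $\lambda h_j\Delta_j\Psi\ge b/2-Lh_j$, and $\sum_jh_j\le\bar\beta n$. With $W=\E_\Q\int_0^\tau\sum_{j\in S}(1-u_j)\,dt$, we get
\[
\lambda(\E\Psi-\E_\Q\Psi)\le\Big(\frac{3b}2+\bar\beta B+\bar\beta L\Big)\frac Z{\ua}-\frac{u_mb}2\,W .
\]
Since $2\lambda L\le u_m/2$, we also have
\[
\lambda\E_\Q\Psi\le\frac{u_m}2\,\E_\Q\sum_kX_k\le\frac12\Big(G_2Z+\frac{bZ}{\ua}\Big)+\frac{u_mb}2\,W .
\]
Adding the two inequalities cancels $W$ and gives $\lambda\E\Psi\le K'Z$.

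Finally, all distancing costs lie in $[0,bT]$. If $k\in D$ and $l$ is of the other type, then $|X_k-X_l|\ge\gamma-bT$. For $bT<\gamma$, the count of pairs in Section \ref{s.model} gives $\Phi^{\rm real}\ge\nu(\gamma-bT)^2|D|/2$. \hfill$\square$

\section{Proof of Proposition \ref{p.cont}}\label{app.cont}

Let $P_0$ be the positive root of $P_0=1-e^{-RP_0}$. By strict concavity, $q:=1-R(1-P_0)>0$. Under $u\equiv1$, both types are infected with probability $P$, where $P=1-(1-I_0)e^{-RP}$. Hence $P>P_0$.

Let a mass $\varepsilon$ deviate. Denote by $P'$ and $P_\varepsilon$ the infection probabilities of a deviating and a non-deviating player. Let $d_S$ and $d_I$ be the expected integrals of $1-u$ over the times that a deviator spends susceptible and infected, and let $d=d_S+d_I$. We may assume $d<\infty$. The force of infection is at most $\beta$, so a deviator avoids at most $\beta d_S$ infectious contacts on average while susceptible. Thus $|P'-P_\varepsilon|\le\beta d_S$.

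The integral of the force of infection over time is
\[
\beta\Big((1-\varepsilon)\frac{P_\varepsilon}\alpha+\varepsilon\Big(\frac{P'}\alpha-d_I\Big)\Big)=RP_\varepsilon+\varepsilon y,\qquad y=R(P'-P_\varepsilon)-\beta d_I .
\]
Here $|y|\le R\beta d$. Also $|y|\le2R$, since $d_I\le1/\alpha$. Therefore
\[
P_\varepsilon=1-(1-I_0)e^{-RP_\varepsilon-\varepsilon y}.
\]
For small $\varepsilon$, this equation has a unique root in $[I_0,1]$, by concavity. Since $1-R(1-P)\ge q$, the implicit function theorem gives $|P_\varepsilon-P|\le2\varepsilon|y|/q$ for small $\varepsilon$.

The partial derivatives of $V$ with respect to the infected masses $\nu_kP_k$ are at most $G_2^2$ in absolute value. Hence
\[
\frac{|V_\varepsilon-V|}\varepsilon\le G_2^2\Big(\frac{|P_\varepsilon-P|}\varepsilon+|P'-P_\varepsilon|\Big)\le G_2^2\beta\Big(\frac{2R}q+1\Big)d .
\]
The mean private cost of the deviators increases by at least
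\[
bd-G_2|P'-P|\ge\big(b-\beta G_2-O(\varepsilon)\big)\,d .
\]
The claim follows with $\lambda_0=(b-\beta G_2)/\big(G_2^2\beta(2R/q+1)\big)$. \hfill$\square$

\end{document}
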